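# A short proof of the convergence and optimal-parameter theorem for the normal and skew-Hermitian splitting iteration

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short, self-contained proof of the theorem of Bai, Golub and Ng on the normal/skew-Hermitian splitting (NSS) iteration for positive definite linear systems. Convergence for every positive parameter follows from one chain of norm relations. The parameter that minimizes the convergence bound over a rectangle of eigenvalues in the open right half-plane follows from one algebraic identity, used once in each of two variables. The 2007 statement places the threshold between its two parameter formulas incorrectly. We prove the known corrected version, which includes every case in which the printed one is true. We also give a direct proof of the convergence conditions for the associated block successive-overrelaxation (SOR) scheme.

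KEY WORDS: normal matrix; skew-Hermitian matrix; splitting iteration method; optimal parameter; successive overrelaxation

## 1. INTRODUCTION

Consider the system of linear equations

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n \tag{1}$$

where $A$ is positive definite, that is, $\operatorname{Re}(v^*Av)>0$ for all $v\ne0$. Bai *et al.* [1] solved (1) by alternating between the Hermitian and skew-Hermitian parts of $A$. In [2] they extended this to any splitting

$$A=N+S_0 \tag{2}$$

with $N$ normal and $S_0$ skew-Hermitian. Their main result [2, Theorem 2.2] proves convergence for every parameter $\alpha>0$, bounds the rate through the spectrum of $N$, and minimizes the bound over a rectangle enclosing that spectrum.

However, the minimizer printed in [2] is wrong for a range of rectangles; see Section 4. An erratum [3] appeared in 2012, and the correct formulas are stated by Liu *et al.* [4, Theorem 4.3], who refer to earlier work for the proof. The scalar min–max problem also occurs for alternating direction implicit (ADI) iterations [5], extrapolated Cayley transforms [6] and doubling algorithms [7].

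In this paper, we simplify the proof of the corrected theorem. The proof in [2] bounds the spectral radius through a similarity transformation and the unitarity of a Cayley transform. It then distinguishes two kinds of rectangle, imposes an equal-value condition for one and a vanishing derivative for the other, and simplifies the resulting nested radicals.

We replace the first part by a direct comparison of consecutive errors, an idea from the classical analysis of ADI methods [8, 9]. For the second part, an increasing change of scale turns the objective into a function that is symmetric in the parameter and the real part of the eigenvalue. One difference identity then performs both the maximization and the minimization. No derivative or equal-value condition is needed, all rectangles are treated together, and the threshold comes out as the point where two numbers change order.

The formulas themselves are not new. We have not had access to the full texts of [3, 5–7], so our comparison of proofs is with [2] and with the convergence proof in [4], which follows the same route.

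The paper is arranged as follows. Section 2 contains the main theorem and its complete proof. Section 3 treats the SOR acceleration. Section 4 gives two examples concerning the printed statement, and Section 5 closes with some remarks.

## 2. THE NSS ITERATION

We write $\|\cdot\|$ for the Euclidean norm, $\lambda(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius and $\imath$ for the imaginary unit.

*The NSS iteration method* [2]: Choose $\alpha>0$ and $x^{(0)}\in\mathbb C^n$, and for $k=0,1,2,\ldots$ solve

$$\begin{aligned}(\alpha I+N)x^{(k+1/2)}&=(\alpha I-S_0)x^{(k)}+b\\ (\alpha I+S_0)x^{(k+1)}&=(\alpha I-N)x^{(k+1/2)}+b\end{aligned}\tag{3}$$

Its iteration matrix is

$$\mathscr M_0(\alpha)=(\alpha I+S_0)^{-1}(\alpha I-N)(\alpha I+N)^{-1}(\alpha I-S_0)$$

*Theorem 2.1*

Let $A=N+S_0$ be positive definite, with $N$ normal and $S_0$ skew-Hermitian, and let $\lambda_j=\gamma_j+\imath\eta_j$ be the eigenvalues of $N$.

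(a) For every $\alpha>0$, the iteration (3) is well defined and converges to the solution $x^*$ of (1), and

$$\rho(\mathscr M_0(\alpha))\le\sigma_0(\alpha):=\max_j\frac{|\alpha-\lambda_j|}{|\alpha+\lambda_j|}<1$$

(b) Suppose that $0<\gamma_{\min}\le\gamma_j\le\gamma_{\max}$ and $0\le\eta_{\min}\le|\eta_j|\le\eta_{\max}$ for all $j$. Put $\Omega=[\gamma_{\min},\gamma_{\max}]\times[\eta_{\min},\eta_{\max}]$ and

$$p=\gamma_{\min}\gamma_{\max}-\eta_{\max}^2,\qquad q=\gamma_{\min}^2+\eta_{\max}^2$$

Then the upper bound

$$\sigma_\Omega(\alpha):=\max_{(\gamma,\eta)\in\Omega}\sqrt{\frac{(\alpha-\gamma)^2+\eta^2}{(\alpha+\gamma)^2+\eta^2}}\ \ge\ \sigma_0(\alpha)$$

has the unique positive minimizer $\alpha^*=\sqrt{\max\{p,q\}}$, and

$$\sigma_\Omega(\alpha^*)^2=\begin{cases}\dfrac{\gamma_{\min}+\gamma_{\max}-2\sqrt p}{\gamma_{\min}+\gamma_{\max}+2\sqrt p}&\text{for }p>q\\[3mm] \dfrac{\sqrt q-\gamma_{\min}}{\sqrt q+\gamma_{\min}}&\text{for }p\le q\end{cases}\tag{4}$$

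Here $p>q$ is equivalent to $\eta_{\max}<\sqrt{\gamma_{\min}(\gamma_{\max}-\gamma_{\min})/2}$.

*Proof*

(a) Since $\operatorname{Re}(v^*S_0v)=0$, we have $\|(\alpha I\pm S_0)v\|^2=\alpha^2\|v\|^2+\|S_0v\|^2$ and $\operatorname{Re}(v^*Nv)>0$ for $v\neq0$. Thus every $\gamma_j$ is positive, $\sigma_0(\alpha)<1$, and $\alpha I+N$ and $\alpha I+S_0$ are non-singular. The errors $e^{(k)}=x^{(k)}-x^*$ satisfy (3) with $b=0$, so

$$\begin{aligned}\|(\alpha I+S_0)e^{(k+1)}\|&=\|(\alpha I-N)e^{(k+1/2)}\|\le\sigma_0(\alpha)\|(\alpha I+N)e^{(k+1/2)}\|\\&=\sigma_0(\alpha)\|(\alpha I-S_0)e^{(k)}\|=\sigma_0(\alpha)\|(\alpha I+S_0)e^{(k)}\|\end{aligned}\tag{5}$$

where the inequality holds coordinatewise in an orthonormal eigenbasis of $N$. Hence $e^{(k)}\to0$. Taking $e^{(0)}$ to be an eigenvector of $\mathscr M_0(\alpha)$ gives the bound on its spectral radius.

(b) The quotient under the square root is less than $1$, and it increases when the same amount is added to its numerator and denominator. We may therefore take $\eta=\eta_{\max}$. Dividing numerator and denominator by $\alpha\gamma$ gives

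$$\sigma_\Omega(\alpha)^2=\frac{G(\alpha)-2}{G(\alpha)+2},\qquad G(\alpha)=\max_{\gamma_{\min}\le\gamma\le\gamma_{\max}}g(\alpha,\gamma),\qquad g(\alpha,\gamma)=\frac{\alpha^2+\gamma^2+\eta_{\max}^2}{\alpha\gamma}\tag{6}$$

So it suffices to minimize $G$. The function $g$ is symmetric, and for $r,s,t>0$,

$$g(s,t)-g(r,t)=\frac{(s-r)(rs-t^2-\eta_{\max}^2)}{rst}\tag{7}$$

First take $t=\alpha$ in (7), and let $\gamma\in[\gamma_{\min},\gamma_{\max}]$. If $\alpha^2\le p$, then $\gamma\gamma_{\max}\ge\alpha^2+\eta_{\max}^2$. If $\alpha^2\ge p$, then $\gamma_{\min}\gamma\le\alpha^2+\eta_{\max}^2$. Consequently,

$$G(\alpha)=\begin{cases}g(\alpha,\gamma_{\max})&\text{for }\alpha^2\le p\\ g(\alpha,\gamma_{\min})&\text{for }\alpha^2\ge p\end{cases}\tag{8}$$

Next take $t=\gamma$ in (7). It shows that $g(\alpha,\gamma)$ strictly decreases in $\alpha$ until $\alpha^2=\gamma^2+\eta_{\max}^2$, and strictly increases afterwards. The first branch of (8) therefore decreases throughout its range, because $p\le\gamma_{\max}^2$. The function in the second branch turns at $\alpha^2=q$. Hence $G$ strictly decreases until $\alpha^2=\max\{p,q\}$ and strictly increases afterwards.

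Finally, $G(\alpha^*)=g(\alpha^*,\gamma_{\min})$ equals $(\gamma_{\min}+\gamma_{\max})/\sqrt p$ when $p>q$, and $2\sqrt q/\gamma_{\min}$ when $p\le q$. Inserting these values in (6) gives (4). □

We now compare Theorem 2.1 with the printed statement [2, Theorem 2.2]. Part (a) is the same, and (5) also gives the contraction estimate stated after that theorem.

For part (b), the printed statement selects $\sqrt p$ when $p>0$ and $\sqrt q$ when $p\le0$, with the corresponding expressions in (4). It thus agrees with Theorem 2.1 except when $0<p<q$. In that range its parameter is not optimal, by uniqueness of the minimizer. Even there, (6) and (8) show that its first expression is the true value of $\sigma_\Omega(\sqrt p)$.

In addition, [2] writes $\sigma_0(\alpha^*)$ for the optimal value over the rectangle, which we call $\sigma_\Omega(\alpha^*)$. By (8), the two are equal when $\gamma_{\min}+\imath\eta_{\max}$ or its conjugate is an eigenvalue of $N$. In general they can differ; see Section 4.

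## 3. THE SOR ACCELERATION

For completeness, we also prove the convergence theorem for the accelerated scheme [2, Theorem 3.6]. The proof in [2] cites results of Varga and Young. The argument below is a compressed form of Young's classical one [10, Chapter 6] and uses only Theorem 2.1(a).

Put $P=(\alpha I+N)^{-1}(\alpha I-S_0)$ and $Q=(\alpha I+S_0)^{-1}(\alpha I-N)$, so that $QP=\mathscr M_0(\alpha)$. For real $\omega$, the block Jacobi and block SOR matrices of [2] are

$$\mathscr J=\begin{bmatrix}0&P\\Q&0\end{bmatrix},\qquad \mathscr L_\omega=\begin{bmatrix}I&0\\-\omega Q&I\end{bmatrix}^{-1}\begin{bmatrix}(1-\omega)I&\omega P\\0&(1-\omega)I\end{bmatrix}$$

*Theorem 3.1*

Let $A=N+S_0$ be as in Theorem 2.1, and let $\alpha>0$. Then $\rho(\mathscr J)<1$. Moreover, $\rho(\mathscr L_\omega)<1$ if and only if

$$0<\omega<2\quad\text{and}\quad\delta^2+\Big(\frac{\omega\beta}{2-\omega}\Big)^2<1\quad\text{for all }\mu=\delta+\imath\beta\in\lambda(\mathscr J)\tag{9}$$

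In particular, with $\mathscr E_\tau$ denoting the ellipse $\delta^2+\beta^2/\tau^2=1$ for $0<\tau<1$, the following hold.

(a) If $\lambda(\mathscr J)$ is real, then $\rho(\mathscr L_\omega)<1$ exactly when $0<\omega<2$.

(b) The spectrum $\lambda(\mathscr J)$ lies inside some $\mathscr E_\tau$. For any such $\tau$, the condition $0<\omega<2/(1+\tau)$ implies $\rho(\mathscr L_\omega)<1$. If instead an eigenvalue of $\mathscr J$ lies on $\mathscr E_\tau$, this condition is necessary for $\rho(\mathscr L_\omega)<1$.

*Proof*

For square blocks, $\det\begin{bmatrix}cI&X\\Y&cI\end{bmatrix}=\det(c^2I-YX)$, by elimination for $c\ne0$ and by continuity for $c=0$. Hence $\det(\mu I-\mathscr J)=\det(\mu^2I-\mathscr M_0(\alpha))$, and $\rho(\mathscr J)<1$.

Put $d=\omega-1$. Multiplying $z^2I-\mathscr L_\omega$ on the left by $\begin{bmatrix}I&0\\-\omega Q&I\end{bmatrix}$ and using the same formula twice, we get

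$$\det(z^2I-\mathscr L_\omega)=\det\big((z^2+d)^2I-z^2\omega^2QP\big)=\det\big((z^2+d)I-z\omega\mathscr J\big)$$

Thus $\rho(\mathscr L_\omega)<1$ exactly when both roots of $z^2-\omega\mu z+d$ have modulus less than $1$ for every $\mu\in\lambda(\mathscr J)$. The product of the roots is $d$, so $|d|<1$ is necessary, and we now assume it.

Let $re^{\imath\theta}$ be a root of largest modulus, so that $r^2\ge|d|$. If $r=0$, then $\mu=0$ and the inequality in (9) holds. Otherwise the second root is $(d/r)e^{-\imath\theta}$, and adding the roots gives

$$\delta=\frac{r+d/r}{1+d}\cos\theta,\qquad\frac{\omega\beta}{2-\omega}=\frac{r-d/r}{1-d}\sin\theta$$

We have $(r\pm d/r)-(1\pm d)=(r-1)(1\mp d/r)$ and $|d|/r\le\sqrt{|d|}<1$. So the coefficients of $\cos\theta$ and $\sin\theta$ both lie in $[0,1)$ when $r<1$, and are both at least $1$ when $r\ge1$. This proves the criterion (9).

Part (a) follows because $|\delta|<1$. For (b), any $\tau\in(\rho(\mathscr J),1)$ gives an enclosing ellipse. The condition $0<\omega<2/(1+\tau)$ is equivalent to $0<\omega<2$ together with $\omega/(2-\omega)<1/\tau$. Comparing (9) with the equation of $\mathscr E_\tau$ now gives both remaining assertions. □

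## 4. NUMERICAL EXAMPLES

The first example shows that the threshold printed in [2] must be corrected. Take $n=1$, $A=N=5+4\imath$ and $S_0=0$, with $\Omega=\{(5,4)\}$. Then $p=9$ and $q=41$, so the printed formula selects $\alpha=3$. However,

$$\sigma_\Omega(3)^2=\frac14>\frac4{29}=\sigma_\Omega(5)^2$$

The true minimizer is $\sqrt{41}$.

The second example separates $\sigma_0(\alpha^*)$ from $\sigma_\Omega(\alpha^*)$. Take $A=N=\operatorname{diag}(1,\,2+\imath,\,4)$ and $\Omega=[1,4]\times[0,1]$, so that $\alpha^*=\sqrt3$. At this parameter, $(\alpha^2+|\lambda_j|^2)/(\alpha\gamma_j)$ takes the values $4/\sqrt3$, $4/\sqrt3$ and $19/(4\sqrt3)$. All three are below $G(\alpha^*)=5/\sqrt3$, and hence $\sigma_0(\alpha^*)<\sigma_\Omega(\alpha^*)$.

## 5. CONCLUDING REMARKS

We have reduced the NSS theorem to the chain (5) and the identity (7). The argument also yields the uniqueness of the optimal parameter and the strict monotonicity of the bound on each side of it. When $\eta_{\max}=0$, it returns the parameter $\sqrt{\gamma_{\min}\gamma_{\max}}$ of [1].

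As in [2], $\alpha^*$ minimizes an upper bound and need not minimize $\rho(\mathscr M_0(\alpha))$ for a given matrix. The bound cannot be improved from knowledge of $\Omega$ alone. Indeed, for $S_0=0$ and $N=\operatorname{diag}(\gamma_{\min}+\imath\eta_{\max},\,\gamma_{\max}+\imath\eta_{\max})$, formula (8) gives $\rho(\mathscr M_0(\alpha))=\sigma_\Omega(\alpha)$ for every $\alpha>0$.
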